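# Marginal Regression for Clustered Competing Risks Data with Cluster-Dependent Follow-Up: The Minimax Rate and an Exact Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The unrecorded features of a clinic that make its size informative are also likely to affect how well it follows its patients. Censoring is then dependent at the population level, and standard marginal methods can be inconsistent. We determine what can be learned when censoring is only exchangeable within each cluster. Under bounded intensities, the coefficients of the marginal proportional cause-specific hazards model remain identified, and we obtain their minimax rate for every distribution of informative cluster sizes. For $n$ clusters of size $m$ it is $(nm)^{-m/(2m+1)}+n^{-1/2}$, so root-$n$ estimation begins at $m\sim\log n/(2\log\log n)$. When sizes vary, the smallest size sets the exponent. A weighted partial likelihood estimator, which allows for missing causes of failure, attains the rate. Cumulative incidence functions are not identified, and for them we prove an exact finite-sample result. Under monotone censoring and missingness, a cluster of conditionally independent members can be converted into a single capture–recapture history. The two problems have the same minimax risk for every sample size, cluster size distribution and loss function.

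*Keywords:* Clustered data; Competing risks; Dependent censoring; Informative cluster size; Minimax rate; Missing cause of failure.

## 1 Introduction

Population-averaged analyses of multicenter studies must account for dependence within centers and for association between a center's size and its outcomes. Weighting by inverse cluster size addresses the second issue (Cong et al., 2007; Williamson et al., 2008). Zhou et al. (2021) combined this device with the pseudolikelihood of Bakoyannis et al. (2020) to handle competing risks with missing causes of failure. Their theory leaves the within-cluster dependence unspecified, but requires censoring and missingness to be ignorable given recorded variables.

Their motivating study of HIV clinics in East Africa shows why this requirement matters. Size was considered informative there because larger clinics tend to have more staff. Staffing can equally affect the length of follow-up and the tracing of lost patients. It is then plausible that follow-up is unrelated to outcome *within* a clinic, but not across clinics.

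Without clustering, dependent censoring destroys identification of the survival function (Tsiatis, 1975; Peterson, 1976). Inverse weighting repairs it when the common causes are recorded (Robins and Finkelstein, 2000). Unrecorded cluster effects have been handled by parametric random effects, for censoring by Huang and Wolfe (2002) and for nonresponse by Yuan and Little (2007). The closest nonparametric work concerns a binary observation or treatment indicator in many small strata. Lee and Weidner (2026) give polynomial bounds, and Zeng et al. (2024) give minimax rates up to logarithms. Chebyshev approximation is an established tool in related mixture problems (Wu and Yang, 2019; Davezies et al., 2021). These results cover neither censored event times nor hazard ratios.

We give two main results. The first is the minimax rate for the marginal hazard ratio under cluster-dependent censoring, with constants that do not depend on the cluster size distribution (Theorem 1). The estimator uses a shrinking initial time interval. That idea is due to Heckman and Honoré (1989) and Honoré (1990), and rates of the same shape arise from moment conditions in Weibull mixtures (Ishwaran, 1996). Here the exponent is set by cluster size, and each additional member acts like one more derivative in nonparametric regression.

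The second result concerns cumulative incidence, which is only partially identified. We construct a randomization, in the sense of Blackwell (1953), that reduces every monotone pattern of censoring and missingness to a binomial experiment (Theorems 4 and 5). To our knowledge, neither result has appeared before.

## 2 Methodology

### 2.1 Notation and Assumptions

We observe $n$ i.i.d. clusters and omit the cluster index $i$ where possible. A cluster has $M\ge1$ members. Member $j$ has failure time $T_j$, cause $C_j\in\{1,\dots,k\}$, covariates $Z_j\in\mathbb R^d$ and censoring time $U_j$. The study ends at $\tau$, and a member who has not failed by then is assigned $T_j=\tau$ and $C_j=0$. Put
$$V_j=(T_j,C_j,Z_j),\qquad X_j=T_j\wedge U_j,\qquad \Delta_j=I(T_j\le U_j,\ C_j\ne0),$$
$$Y_j(t)=I(X_j\ge t),\qquad N_{jl}(t)=I(X_j\le t,\ \Delta_j=1,\ C_j=l).$$
Write $Y=\sum_jY_j$ and $N=\sum_{j,l}N_{jl}$. We always observe $M$, $\Delta_j$ and $W_j=(X_j,Z_j,A_j)$, where $A_j$ is auxiliary. The cause of an observed failure is recorded if the member is traced, which is indicated by $R_j=1$.

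The target is the law of a typical member of a typical cluster,
$$Q(B)=E\Big\{M^{-1}\sum_{j=1}^MI(V_j\in B)\Big\}.$$
The marginal model states that the cause-specific hazards of $Q$ are
$$\lambda_l(t;z)=\lambda_{0,l}(t)\exp(\beta_{0,l}^Tz),\qquad l=1,\dots,k.\tag{1}$$
Cluster size may be informative and unbounded. We write $g(x)=E(x^M)$ and $\mu=E(1/M)$.

Fix $0<\kappa\le1$ and $K\ge\max(3k,\sqrt d)$. The regularity conditions are as follows.

**C1.** Given $M$ and $(V_1,\dots,V_M)$, the vector $(U_1,\dots,U_M)$ is exchangeable.

**C2.** Consider the history generated by $M$, the covariates, and all failures (with their causes) and censoring times in the cluster, observed or not. Relative to this history, each member's failure intensity and censoring intensity are at most $K$ on $[0,\tau]$, and no two events coincide.

**C3.** Given all other variables of the cluster, an observed failure is traced with probability $p(W_j)\ge\kappa$. An estimator with $\sup|\hat p-p|=O_p(n^{-1/2})$ is available, uniformly over the laws considered. When tracing is by design, $\hat p=p$.

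**C4.** $\|Z_j\|\le K$, $\|\beta_{0,l}\|\le K$, $\lambda_{0,l}\ge\kappa$ and $\mathrm{Cov}_Q(Z)\succeq\kappa I$.

Condition C1 lets the censoring distribution of a cluster depend arbitrarily on its size and on all its outcomes. Condition C2 imposes no dependence model. It holds for frailty models with bounded conditional hazards, and it also allows one failure to raise the hazards of other members. Let $\mathcal P(g)$ be the class of laws that satisfy (1) and C1–C4 and have size generating function $g$.

### 2.2 Estimation Approach

Give every member of a cluster mass $1/M$. A member who fails keeps its mass. A censored member divides its mass equally among those still at risk in the same cluster, as in Efron (1967). If nobody else is at risk, it keeps its mass and is called *stranded*. Each member at risk at time $t$ then holds the mass
$$\omega(t)=\frac1M\prod_{s<t}\frac{Y(s)}{Y(s)-1},$$
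where the product runs over the cluster's observed censoring times with $Y(s)\ge2$. Total mass is conserved, so
$$\omega(t)Y(t)\le1,\qquad\int_0^\tau\omega\,dN\le1.\tag{2}$$

For $r=0,1,2$, let
$$\hat S^{(r)}(t,\beta)=\frac1n\sum_{i,j}\omega_i(t)Y_{ij}(t)e^{\beta^TZ_{ij}}Z_{ij}^{\otimes r},$$
and put $\hat E=\hat S^{(1)}/\hat S^{(0)}$, with $0/0=0$. For a horizon $h\le\tau$, the estimator $\hat\beta_{n,l}$ maximizes the concave function
$$pl_n(\beta)=\frac1n\sum_{i,j}\frac{R_{ij}}{\hat p(W_{ij})}\int_0^h\omega_i(t)\{\beta^TZ_{ij}-\log\hat S^{(0)}(t,\beta)\}\,dN_{ijl}(t).$$
This is a Cox fit with time-dependent case weights. Let $\hat H(\beta)$ be the negative Hessian, and define
$$\hat\xi_i=\sum_j\frac{R_{ij}}{\hat p(W_{ij})}\int_0^h\omega_i(t)\{Z_{ij}-\hat E(t,\hat\beta_{n,l})\}\,dN_{ijl}(t),$$
$$\hat\Sigma=\hat H(\hat\beta_{n,l})^{-1}\Big(\frac1{n^2}\sum_i\hat\xi_i^{\otimes2}\Big)\hat H(\hat\beta_{n,l})^{-1}.$$

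Mass is lost before $h$ only if all $M$ members have left by then. This event has probability at most $(2Kh)^M$, and the horizon balances it against sampling error.

### 2.3 Asymptotic Properties

Let $x_n\in(0,1]$ be the unique root of $nx\,g(x)^2=\mu$, and define
$$\psi_n=n^{-1/2}+g(x_n).$$
Since $g(x)\le x$, we always have $\psi_n\le2n^{-1/3}$. All proofs are in the Appendix.

**Theorem 1.** *The minimax rate for $\beta_{0,l}$ over $\mathcal P(g)$ is $\psi_n$, uniformly in $g$.*

*(a) With $h=\min\{\tau,x_n/(2K)\}$,*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_g\sup_{P\in\mathcal P(g)}P\big(\|\hat\beta_{n,l}-\beta_{0,l}\|>A\psi_n\big)=0.$$

*(b) There is $a>0$, depending only on $(K,\kappa,\tau,k,d)$, such that for every $n$, every $g$ and every estimator $\tilde\beta$,*
$$\sup_{P\in\mathcal P(g)}P\big(\|\tilde\beta-\beta_{0,l}\|\ge a\psi_n\big)\ge\tfrac14.$$
*This holds even if no cause is missing and members are i.i.d. given a latent cluster effect.*

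For clusters of common size $m$, which may depend on $n$,
$$\psi_n=n^{-1/2}+(nm)^{-m/(2m+1)}=n^{-1/2}\big\{1+(n/m^{2m})^{1/(4m+2)}\big\}.$$
Thus, for any fixed $\eta>0$, the root-$n$ rate is attained if $m\ge(1+\eta)\log n/(2\log\log n)$. It is impossible if $m\le(1-\eta)\log n/(2\log\log n)$.

For a fixed size distribution whose smallest value is $m$, we have $\psi_n\asymp n^{-m/(2m+1)}$. If size were known to be noninformative, one could discard the clusters smaller than any possible size $m'$. Part (a) would then give the rate $n^{-m'/(2m'+1)}$. Informative cluster size therefore changes the rate of convergence itself.

A slightly shorter horizon gives Wald inference.

**Theorem 2.** *Fix a law in $\mathcal P(g)$ with smallest cluster size $m$. If $h\to0$, $nh\to\infty$ and $nh^{2m+1}\to0$, then $\hat\Sigma^{-1/2}(\hat\beta_{n,l}-\beta_{0,l})\to_dN(0,I)$.*

The next theorem marks the limits of point identification. For $0<c<1$, define
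$$e_m(c)=\frac{2r_c^m}{1+r_c^{2m}},\qquad r_c=\frac{1-\sqrt c}{1+\sqrt c}.$$

**Theorem 3.** *Let $g$ be arbitrary.*

*(a) Two laws in $\mathcal P(g)$ can have the same observed distribution and the same coefficients, but different cumulative incidence functions.*

*(b) Suppose C3 is replaced by a latent cluster-specific tracing probability in $[c,1]$. Then there are two laws obeying (1), with $k=2$, a binary covariate and no censoring, that have the same observed distribution and satisfy $\exp(\beta_{0,1})=1\pm E\{e_M(c)\}$.*

### 2.4 Finite-Sample Properties

We now drop (1) and C1–C4, and ask what can be learned about cumulative incidence. Each member's data are summarized by a *record* $O$. A record is either *complete*, in which case it is $V$, or *incomplete*. Every incomplete record $o$ has a known set $\mathcal D(o)$ of *donor* records, and the relation $o'\in\mathcal D(o)$ is measurable. All spaces are standard Borel.

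**C5.** For incomplete records $o$ and $o'$:

- $o\notin\mathcal D(o)$;
- $o'\in\mathcal D(o)$ implies $\mathcal D(o')\subset\mathcal D(o)$;
- if $\mathcal D(o)$ and $\mathcal D(o')$ intersect, then they are equal or one record is a donor of the other.

**C6.** Members are i.i.d. given a latent effect $b$, which includes $M$. Given $b$, for almost every incomplete $o$, the law of $V$ given $O=o$ equals its law given $O\in\mathcal D(o)$, and
$$P\{O\text{ is complete},\ O\in\mathcal D(o)\mid b\}\ge c.$$

These conditions describe monotone coarsening at random within clusters. The following designs satisfy them, subject to the positivity bound. In each, $S$ is a known discrete function of $Z$.

- **Design I (censoring).** Causes are recorded, and $U$ is independent of $V$ given $(b,S)$. A member censored at $u$ has record $(u,S)$. Its donors have $X>u$ and the same $S$.
- **Design II (missing cause).** Here $V$ stands for $(X,\Delta C,Z)$, and $S$ may also depend on $X$. Among failures, $R$ is independent of $V$ given $(b,S)$. An untraced failure has record $S$. Its donors are the traced failures with the same $S$.
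- **Design III (both).** Censoring is as in Design I but occurs at known visit times. Tracing is as in Design II, with the interval between visits that contains the failure added to the stratum.

The reduction works as follows. Fix a member $j$ with a complete record. Call another member a *passer* if its record is incomplete and has $O_j$ as a donor, and a *blocker* otherwise. By C5, the distinct donor sets of the passers form a chain $\mathcal D_1\supsetneq\mathcal D_2\supsetneq\cdots$. Let $\mathcal D_0$ be the set of all records. A passer with donor set $\mathcal D_u$ has *depth* $u-1/2$. A blocker has depth equal to the largest $u$ for which it lies in $\mathcal D_u$. Ties are broken by index.

Start from $r=0$ and visit the other $M-1$ members from deepest to shallowest:
$$\text{passer: } r\to r+1;\qquad\text{blocker: } r\to\begin{cases}r+1&\text{with probability }r/(r+1),\\0&\text{with probability }1/(r+1).\end{cases}\tag{3}$$
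Let $r_j$ be the final state. Define $q_{ja}=a^{-1}P(r_j=M-a)$ for $a=1,\dots,M$, where the probability refers only to the moves in (3). Write $\mathrm{Bin}(a;M,\rho)$ for the binomial probabilities.

**Theorem 4.** *Assume C5 and C6. Then $\sum_{j,a}q_{ja}\le1$. Return $(J,\tilde V)=(a,V_j)$ with probability $q_{ja}$, and $J=0$ with the remaining probability. There is a probability measure $\nu_b(d\rho,dv)$, supported on $\rho\in[c,1]$, whose second marginal is the law of $V$ given $b$, such that*
$$P(J=a,\ \tilde V\in B\mid b)=\int_{[c,1]\times B}\mathrm{Bin}(a;M,\rho)\,d\nu_b,\qquad a=1,\dots,M.$$
*The measure $\nu_b$ depends only on the law of a single member given $b$.*

The cluster thus behaves like one individual who is captured with probability $\rho$ on each of $M$ occasions, and whose outcome is seen if it is captured at least once. This is a capture–recapture model with heterogeneous probabilities (Link, 2003).

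In Design I with one stratum, $\sum_aq_{ja}$ is the Kaplan–Meier weight of member $j$. A Kaplan–Meier integral of a bounded $f\ge0$ from $M$ observations therefore has bias $-\int f(v)(1-\rho)^Md\nu_b$, whose magnitude is completely monotone in $M$. This refines results of Gill (1980), Mauro (1985) and Stute (1994). The representation is related to the Markov–Krein transform (Kerov, 1998).

Define the *capture experiment* as follows. The triple $(M,\rho,\varepsilon)$ has an arbitrary law with size generating function $g$, $\rho\in[c,1]$ and $\varepsilon=\pm1$. One observes $n$ copies of $\{M,J,\varepsilon I(J\ge1)\}$, where $J$ is $\mathrm{Bin}(M,\rho)$ given the triple. The parameter is $\theta=P(\varepsilon=1)$.

**Theorem 5.** *Let $k\ge2$ and $0<t\le\tau$. In any of Designs I–III, fix $g$ and $c$, and let $\theta$ be the $Q$-probability that $V$ shows a failure from cause $l$ by time $t$.*

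*(a) For every $n$ and every decision problem whose loss depends on the law only through $\theta$, the minimax risk over randomized procedures equals that of the capture experiment.*

*(b) The largest difference in $\theta$ between two laws with the same observed distribution is exactly $E\{e_M(c)\}$.*

## 3 Numerical Illustration

The figures in this section are exact calculations.

Consider two equally frequent types of clinic, one cause of failure, and an individually randomized binary covariate. In the first type, the failure rates are 1 for $z=0$ and 2 for $z=1$. In the second type they are reversed, so (1) holds with $\beta_0=0$. Censor at rate 1 in the first type only. Among patients still under observation, the hazard is $3/2$ for $z=0$ and $1+(1+e^{2t})^{-1}$ for $z=1$. The estimator weighted by $1/M$ therefore has a negative limit, however large the clinics are. The estimator of Section 2.2 is consistent.

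Table 1 gives the exponent of Theorem 1 and two worst-case widths for cumulative incidence. The first width comes from within-cluster Kaplan–Meier estimates, with the stranded mass assigned either way. The second is the exact value from Theorem 5.

**Table 1.** Rate exponents, and worst-case widths for $c=0.1$, in clusters of size $m$.

| $m$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Exponent $m/(2m+1)$ | 0.333 | 0.400 | 0.455 | 0.476 | 0.488 |
| Kaplan–Meier width $(1-c)^m$ | 0.900 | 0.810 | 0.590 | 0.349 | 0.122 |
| Exact width $e_m(c)$ | 0.818 | 0.503 | 0.076 | 0.0029 | $4.1\times10^{-6}$ |

## 4 Discussion

Cluster-dependent censoring and cluster-dependent tracing have different consequences. The first leaves marginal hazard ratios identified, at a rate determined by the cluster size distribution. The second can make them unidentified. This supports double-sampling designs in which tracing probabilities are assigned and recorded.

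The results have limits. Theorem 1 relies on proportional hazards near the origin, is sharp only up to constants, and uses a horizon that depends on $g$ and $K$. Condition C1 excludes censoring that depends on a member's own covariates within the cluster. Condition C2 excludes positive stable frailties. Our assumptions therefore neither contain nor are contained in those of Zhou et al. (2021). Theorem 5(b) gives the worst-case width, and not the identified set at each observed law. Finally, the exact reduction does not cover continuous-time censoring combined with cluster-dependent tracing, or causes masked in overlapping groups.

## Appendix: Proofs

Unless stated otherwise, constants in $\lesssim$ and $\gtrsim$ depend only on $(K,\kappa,\tau,k,d)$. We write $Qf=\int f\,dQ$.

### A.1 Two Lemmas

**Lemma 1.** *Assume C1 and C2. Let $t\le h\le\min\{\tau,1/(2K)\}$ and $|f|\le1$. Then*
$$\Big|E\Big\{\omega(t)\sum_jY_j(t)f(Z_j)\Big\}-Q\{I(T\ge t)f(Z)\}\Big|\le g(2Kh),\tag{4}$$
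$$\Big|E\sum_j\omega(T_j)\Delta_jI(T_j\le h)f(V_j)-Q\{I(T\le h,C\ne0)f(V)\}\Big|\le Kh\,g(2Kh),\tag{5}$$
$$E\Big(\int_0^h\omega\,dN\Big)^2\lesssim h^2+h\mu.\tag{6}$$

*Proof.* Condition on $M$, on all $V_j$, and on the order statistics of the $U_j$. By C1, these values are assigned to members by a uniform permutation. Reveal their owners in increasing order.

If the next owner is not at risk, no mass moves. Otherwise the owner is uniform on the current risk set, of size $y$ say. When $y\ge2$, the mass of each member at risk becomes zero with probability $1/y$, and is multiplied by $y/(y-1)$ otherwise. When $y=1$, it is unchanged. So each member's mass is a martingale, and at any time its conditional mean is $1/M$.

The differences in (4) and (5) therefore come only from a stranded member, whose mass is at most one. Let $\zeta$ be the time of stranding, with $\zeta=\infty$ if there is none. The difference in (4) is at most $P(\zeta<h)$. The difference in (5) is at most the probability that the stranded member fails in $(\zeta,h]$. This is at most $KhP(\zeta<h)$ by C2, since $\zeta$ is a stopping time.

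The process $Y$ has unit downward jumps, with intensity at most $2KY$. For decreasing $\phi$, the function $u(s,y)=E\phi\{\mathrm{Bin}(y,e^{-2K(t-s)})\}$ decreases in $y$ and solves the backward equation of the death process with individual rate $2K$. Hence $u\{s,Y(s+)\}$ is a supermartingale. It follows that, given $M$, $Y(t)$ stochastically dominates $\mathrm{Bin}(M,e^{-2Kt})$. In particular,
$$P(\zeta<h)\le P\{Y(h)=0\}\le g(2Kh),$$
which proves (4) and (5).

By (2), the compensator of $\int_0^h\omega\,dN$ is at most $Kh$. The martingale part has second moment at most
$$K\int_0^hE\{\omega(t)^2Y(t)\}\,dt\le K\int_0^hE\frac{2}{Y(t)+1}\,dt\le2Ke^{2Kh}h\mu.$$
The last step uses $E\{\mathrm{Bin}(M,q)+1\}^{-1}\le\{(M+1)q\}^{-1}$. This proves (6). ∎

**Lemma 2.** *For $m\ge1$, $0<c<1$ and $s=\pm1$, there are laws $\Pi_{m,s}$ for $(\rho,\varepsilon)\in[c,1]\times\{-1,1\}$ with the following properties.*

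*(i) Under $\Pi_{m,s}$, $E(\varepsilon)=s\,e_m(c)$. Moreover, $e_m(c)\ge\{(1-c)/4\}^m$.*

*(ii) Suppose that, given $(\rho,\varepsilon)$, $m$ observations are i.i.d. with law $A_0+\rho A_1+\varepsilon\rho A_2$, for fixed signed measures $A_0,A_1,A_2$. Then their joint law is the same for $s=1$ and $s=-1$.*

*Proof.* Let $t_m(\rho)$ be the Chebyshev polynomial of degree $m$ evaluated at $(1+c-2\rho)/(1-c)$. Then $|t_m|\le1$ on $[c,1]$ and $t_m(0)=1/e_m(c)$. Also $t_m(\rho_a)=(-1)^a$ at points $c=\rho_0<\dots<\rho_m=1$.

The Lagrange polynomials $\ell_a$ for these points satisfy $\operatorname{sign}\ell_a(0)=(-1)^a$, so $\sum_a|\ell_a(0)|=t_m(0)$. Let $\Pi_{m,s}$ give probability $e_m(c)|\ell_a(0)|$ to the point $(\rho_a,s(-1)^a)$. Interpolation shows that
$$E\{\varepsilon q(\rho)\}=s\,e_m(c)\,q(0)$$
for every polynomial $q$ of degree at most $m$. Taking $q=1$ gives the first claim of (i). The second follows from $e_m(c)\ge r_c^m$ and $r_c=(1-c)/(1+\sqrt c)^2$.

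For (ii), expand the $m$-fold product as $F(\rho)+\varepsilon G(\rho)$, using $\varepsilon^2=1$. Here $G$ has degree at most $m$ and $G(0)=0$, so the second term has mean zero. The law of $\rho$ does not depend on $s$. ∎

### A.2 Proof of Theorem 1

**Part (a).** Write $\beta_0=\beta_{0,l}$. Consider any horizon allowed in Lemma 1 for which
$$\psi(h):=n^{-1/2}+g(2Kh)+\{\mu/(nh)\}^{1/2}\to0.$$
The stated choice has $\psi(h)\lesssim\psi_n$. All $O_p$ terms below are uniform over the class and over $g$.

Let $S^{(r)}(t)=Q\{I(T\ge t)e^{\beta_0^TZ}Z^{\otimes r}\}$, $E_0=S^{(1)}/S^{(0)}$ and $\Gamma=S^{(2)}/S^{(0)}-E_0^{\otimes2}$. Let $\hat\Gamma$ be the sample version of $\Gamma$ at $\beta_0$. By C2, $Q(T\ge t\mid Z)\ge e^{-K\tau}$. Together with C4, this gives $S^{(0)}\gtrsim1$ and $\Gamma\gtrsim I$. Under (1),
$$Q[\{Z-E_0(T)\}I(T\le h,C=l)]=0,$$
$$H_h:=Q\{\Gamma(T)I(T\le h,C=l)\}=\int_0^h\Gamma S^{(0)}\lambda_{0,l}\,dt\gtrsim hI.$$

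By (2), the cluster contributions to $\hat S^{(r)}(t,\beta_0)$ are bounded. Hence (4) gives
$$E\|\hat S^{(r)}(t,\beta_0)-S^{(r)}(t)\|\lesssim n^{-1/2}+g(2Kh),\qquad t\le h.$$
The same bound holds for $\hat E-E_0$ and $\hat\Gamma-\Gamma$. To see this, note that each sample ratio is bounded, and use identities such as
$$\hat E-E_0=\{\hat S^{(1)}-S^{(1)}+\hat E(S^{(0)}-\hat S^{(0)})\}/S^{(0)}.$$

The process $\bar N(t)=n^{-1}\sum_i\int_0^t\omega_i\,dN_i$ has intensity at most $K$ in the joint history of all clusters, and $\hat E$ and $\hat\Gamma$ at $\beta_0$ are predictable. Therefore
$$E\int_0^h\big(\|\hat E-E_0\|+\|\hat\Gamma-\Gamma\|\big)\,d\bar N\lesssim h\{n^{-1/2}+g(2Kh)\}.\tag{7}$$
Since $\bar N(h)=O_p(h)$, replacing $\hat p$ by $p$ changes the score and the Hessian by $O_p(hn^{-1/2})$.

Define
$$\xi=\sum_j\frac{R_j}{p(W_j)}\int_0^h\omega(t)\{Z_j-E_0(t)\}\,dN_{jl}(t).$$
By C3 and (5), $\|E\xi\|\lesssim hg(2Kh)$. By (6), $E\|\xi\|^2\lesssim h^2+h\mu$. Combining these bounds with (7),
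$$\nabla pl_n(\beta_0)=\frac1n\sum_i(\xi_i-E\xi)+O_p\big[h\{n^{-1/2}+g(2Kh)\}\big]=O_p\{h\psi(h)\}.\tag{8}$$
The same argument, with $\Gamma(t)$ in place of $Z_j-E_0(t)$, gives $\hat H(\beta_0)=H_h+O_p\{h\psi(h)\}$.

Moving from $\beta_0$ to $\beta$ changes the normalized weights in each risk set by a factor of at most $e^{2K\|\beta-\beta_0\|}$. Hence
$$e^{-2K\|\beta-\beta_0\|}\hat H(\beta_0)\preceq\hat H(\beta)\preceq e^{2K\|\beta-\beta_0\|}\hat H(\beta_0).\tag{9}$$
With probability tending to one, $\hat H(\beta)\gtrsim hI$ throughout the unit ball around $\beta_0$. Concavity and (8) then show that the maximizer exists and lies within $O_p\{\psi(h)\}$ of $\beta_0$.

**Part (b).** We construct pairs of laws that obey (1) exactly and are hard to distinguish.

*Step 1: splitting the perturbation.* Let $Z$ be uniform on $\{-1,1\}^d$. Let $Q_*$ have all cause-specific hazards equal to one. Let $Q_\pm$ differ from $Q_*$ only in that the first coordinate of $\beta_{0,l}$ is $\pm\delta$, with $\delta$ small. Then $|dQ_\pm/dQ_*-1|\lesssim\delta$. Put
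$$Q_0=(Q_++Q_-)/2,\qquad D=(Q_+-Q_-)/2.$$
The signed measure $D$ has zero $Z$-marginal.

Fix $h\le h_0:=\min(1,\tau)/2$. Let $D_1$ equal $D$ on $\{T\le h\}$. On $\{T>h\}$, let it have density $D(T>h\mid z)/Q_*(T>h\mid z)$ with respect to $Q_*$. Put $D_2=D-D_1$. Both measures have zero $Z$-marginal and densities bounded by a multiple of $\delta$, and $D_2$ is carried by $\{T>h\}$. Since $|D(T>h\mid z)|=|D(T\le h\mid z)|\lesssim\delta h$,
$$\int(dD_1/dQ_*)^2\,dQ_*\lesssim\delta^2h.\tag{10}$$

*Step 2: the two laws.* Take $c=1-h$ and $\bar e=E\{e_M(c)\}$. Under hypothesis $s=\pm1$, draw $M$ and then draw $(\rho,\varepsilon)$ from $\Pi_{M,s}$. Given these, let the $V_j$ be i.i.d. with law
$$Q_0+\frac{s}{\mu M}D_1+\frac{\varepsilon}{\bar e}D_2.\tag{11}$$
Independently, let each $U_j$ be infinite with probability $\rho$ and uniform on $(0,h)$ otherwise. All causes are recorded.

Both $\mu$ and $\bar e$ are at least $g(h/4)$. So if $\delta$ is at most a small constant times $g(h/4)$, then (11) is a probability law whose density relative to $Q_*$ lies in $[1/2,3/2]$. Given the latent variables, the failure hazard is then at most $3k$ and the censoring hazard is at most 2. These bounds persist in the smaller history of C2, because intensities there are conditional expectations of the original ones (the innovation theorem; Andersen et al., 1993). Conditions C1, C3 and C4 are immediate.

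Averaging (11) gives $Q_0+sD_1+sD_2=Q_s$. Thus both laws belong to $\mathcal P(g)$, and their coefficients are $2\delta$ apart.

*Step 3: the distance between the observed laws.* If $U_j<h$, a member with $T_j>h$ reveals only $(U_j,Z_j)$. As $D_2$ is carried by $\{T>h\}$ and has zero $Z$-marginal, it contributes nothing in that case. So, for fixed $M$ and $s$, the observed law of one member has the form $A_0+\rho A_1+\varepsilon\rho A_2$.

By Lemma 2, we may replace $\Pi_{M,-1}$ by $\Pi_{M,1}$ under $s=-1$ without changing the observed law. After this replacement, the hypotheses differ only through $D_1$. Bound the Kullback–Leibler divergence of the observed data by that of the latent and full data. By (10), the divergence for one cluster is at most a constant times
$$E\Big\{M\,\frac{\delta^2h}{(\mu M)^2}\Big\}=\frac{\delta^2h}{\mu}.$$

Choose
$$\delta=a_0\min\big[g(h/4),\{\mu/(nh)\}^{1/2}\big],$$
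with $a_0$ small. The divergence for $n$ clusters is then at most $1/2$, so by Pinsker's inequality the total variation distance is at most $1/2$. Every estimator therefore errs by at least $\delta$ with probability at least $1/4$ under one of the two laws.

If $4x_n\le h_0$, the choice $h=4x_n$ gives $\delta=a_0g(x_n)/2$. Otherwise $g(x_n)=\{\mu/(nx_n)\}^{1/2}\lesssim n^{-1/2}$, and the next step suffices.

*Step 4: the root-$n$ term.* Use no censoring. Let $\eta=1/(4\sqrt n)$, and let $\varepsilon=s$ with probability $(1+\eta)/2$ and $\varepsilon=-s$ otherwise. Let members be i.i.d. from $Q_0+\varepsilon D/\eta$, with $\delta=a_0\eta$. The marginal law is again $Q_s$, and the conditions hold as in Step 2. The divergence is at most that of the $n$ signs, which is at most $4n\eta^2=1/4$. Taking the larger of the two lower bounds completes the proof. ∎

### A.3 Proof of Theorem 2

Constants may now depend on the fixed law. We first show that $\mathrm{Var}(\xi)\gtrsim hI$.

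Conditioning on all variables except the $R_j$ shows that $\mathrm{Var}(\xi)\succeq\mathrm{Var}(\xi^\circ)$, where $\xi^\circ$ omits the factors $R_j/p(W_j)$. For a unit vector $u$, the compensator of $u^T\xi^\circ$ is bounded by a multiple of $h$. Its martingale part has variance
$$E\sum_j\int_0^h\omega^2[u^T\{Z_j-E_0\}]^2\,dN_{jl}\ \ge\ \frac1{m_1}\big[u^TH_hu-O\{hg(2Kh)\}-O\{hP(M>m_1)\}\big].$$
This uses $\omega\ge1/m_1$ on $\{M\le m_1\}$, together with (1), (2) and (5). For a large fixed $m_1$, the right side is at least a constant times $h$ when $h$ is small. With (6), the eigenvalues of $\mathrm{Var}(\xi)$ are therefore of exact order $h$.

Since $g(2Kh)\le(2Kh)^m$, the remainder in (8) is $o_p\{(h/n)^{1/2}\}$. The $\xi_i$ are bounded and $nh\to\infty$, so Lindeberg's theorem applies. By (9), the Hessian equals $H_h+o_p(h)$ between $\beta_0$ and $\hat\beta_{n,l}$. The estimator is thus asymptotically normal with covariance $n^{-1}H_h^{-1}\mathrm{Var}(\xi)H_h^{-1}$.

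Chebyshev's inequality gives $n^{-1}\sum_i\xi_i^{\otimes2}=\mathrm{Var}(\xi)+o_p(h)$. Finally, $\hat E$ is bounded and Lipschitz in $\beta$. By (2), (7) and the Cauchy–Schwarz inequality, with probability tending to one,
$$\frac1n\sum_i\|\hat\xi_i-\xi_i\|^2\lesssim\int_0^h\big\{\|\hat E(t,\beta_0)-E_0(t)\|^2+\|\hat\beta_{n,l}-\beta_0\|^2+\sup|\hat p-p|^2\big\}\,d\bar N=o_p(h).$$
So $\hat\Sigma$ is consistent in ratio, and the result follows. ∎

### A.4 Proof of Theorem 3

For (a), repeat Steps 1–3 of Section A.2 with $h=h_0$ and $Q_-=Q_*$. Obtain $Q_+$ by raising the hazard of cause $l$ to $1+\delta$ on $(h_0,\tau]$. Now $D_1=0$, so the observed laws coincide. Both laws have zero coefficients, and their cumulative incidences for cause $l$ at $\tau$ differ.

For (b), let $\bar e=E\{e_M(c)\}$ and let $Z$ be Bernoulli$(1/2)$. Let $Q_\pm$ have cause-specific hazards $(1,1)$ at $z=0$ and $(1\pm\bar e,1\mp\bar e)$ at $z=1$. Define $Q_0$ and $D$ as before. Then $D$ has zero $(T,Z)$-marginal and $|dD/dQ_0|\le\bar e$.

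Draw $(\rho,\varepsilon)$ from $\Pi_{M,s}$, let members be i.i.d. from $Q_0+\varepsilon D/\bar e$, and trace each failure with probability $\rho$. The marginal law is $Q_s$. The measure $D$ affects the observed data only when a cause is recorded, so Lemma 2(ii) applies. ∎

### A.5 Proof of Theorem 4

We work conditionally on $b$.

*Step 1: an exact sampler.* Read i.i.d. records one at a time while keeping a current set, which is initially $\mathcal D_0$. A record outside the current set is skipped, and a record inside it is *accepted*. If the accepted record is complete, output it and stop. If it is an incomplete record $o$, replace the current set by $\mathcal D(o)$.

Let $L$ be the number of records read. By C6, each step stops the sampler with conditional probability at least $c$, so $P(L>u)\le(1-c)^u$. The accepted records form a Markov chain with transition law $P\{\cdot\mid O\in\mathcal D(o)\}$. By C6, for bounded $f$, the function $o\mapsto E\{f(V)\mid O=o\}$ is a martingale along this chain. The output therefore has the law of $V$.

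For a complete record $v$ and a finite collection $\mathcal S$ of other records, read $\mathcal S$ in uniformly random order. Let $\gamma(v,\mathcal S)$ be the probability that the sampler has not stopped and that its current set contains $v$. Put $\gamma_u(v)=E\gamma(v,\{O_1,\dots,O_u\})$. Then
$$P(L=u+1,\ \text{output}\in dv)=\gamma_u(v)\,P(O\in dv).\tag{12}$$

*Step 2: a positive expansion.* Fix $v$ and $n'$ other records, ordered by depth relative to $v$, and let $\mathcal S$ be any subset of them. By C5, one passer is a donor of another exactly when its own donor set is strictly smaller. So, as long as the sampler is running and its current set contains $v$, that set is $\mathcal D_u$, where $u-1/2$ is the greatest depth read so far. Initially $u=0$.

A blocker is therefore accepted exactly when it is deeper than every record read before it. Its acceptance either stops the sampler or removes $v$ from the current set permanently. Hence $\gamma(v,\mathcal S)$ is the probability that no blocker precedes all the deeper elements of $\mathcal S$. Generate the random order by inserting elements from deepest to shallowest, each at a uniform position. This gives
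$$\gamma(v,\mathcal S)=\prod_{\text{blockers }o\in\mathcal S}\{1-1/n_{\mathcal S}(o)\},$$
where $n_{\mathcal S}(o)$ counts $o$ and the elements of $\mathcal S$ deeper than it.

Consider the polynomial $\Phi(x)=\sum_{\mathcal S}\gamma(v,\mathcal S)x^{|\mathcal S|}$, summed over all subsets. Adding a new shallowest passer multiplies $\Phi$ by $1+x$. Adding a new shallowest blocker sends $x^u$ to $x^u+ux^{u+1}/(u+1)$. It thus sends $\Phi$ to $(1+x)\Phi-\int_0^x\Phi$, and in particular
$$(1+x)^r\ \longmapsto\ \frac r{r+1}(1+x)^{r+1}+\frac1{r+1}.$$
These are the transitions in (3). By induction, if $r$ is the final state of that chain,
$$\Phi(x)=E(1+x)^r.\tag{13}$$

*Step 3: the rule is well defined.* Apply (13) to member $j$, with $n'=M-1$. Then
$$\sum_aq_{ja}=E\frac1{M-r_j}=\int_0^1(1-y)^{M-1}\Phi\Big(\frac y{1-y}\Big)dy=\sum_{\mathcal S}\gamma(O_j,\mathcal S)\int_0^1y^{|\mathcal S|}(1-y)^{M-1-|\mathcal S|}\,dy.$$
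The last integral is the probability that exactly the members of $\mathcal S$ precede $j$ in a random order. The sum is therefore the probability that the sampler, reading the cluster in random order, outputs member $j$. These events are disjoint, so $\sum_{j,a}q_{ja}\le1$. In Design I with one stratum, the sampler performs redistribution to the right, which gives the Kaplan–Meier weights.

*Step 4: the mixing measure.* Take expectations in (13) over $n'$ i.i.d. records, and compare coefficients of $(1+x)^s$. This gives
$$P(r=s)=\binom{n'}s\sum_{i=0}^{n'-s}(-1)^i\binom{n'-s}i\gamma_{s+i}(v)\ \ge0,\qquad0\le s\le n'.\tag{14}$$
Since $n'$ is arbitrary, the sequence $\gamma_u(v)$ is completely monotone, and $\gamma_0(v)=1$. Hausdorff's theorem (Feller, 1971, Section VII.3) states that such a sequence is the moment sequence of a unique probability measure on $[0,1]$. Thus
$$\gamma_u(v)=\int(1-\rho)^u\,\alpha_v(d\rho).$$
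The measure $\alpha_v$ is measurable in $(b,v)$ because its moments are.

By (12), $\int\gamma_u(v)P(O\in dv)\le(1-c)^u$ for every $u$, where the integral is over complete records. So $\alpha_v$ is carried by $[c,1]$ for almost every complete $v$. Define
$$\nu_b(d\rho,dv)=\rho^{-1}\alpha_v(d\rho)\,P(O\in dv).$$
Its second marginal is $\sum_u\gamma_u(v)P(O\in dv)$, which by Step 1 is the law of $V$.

Finally, (14) with $n'=M-1$ gives $P(r=M-a)=\int\mathrm{Bin}(a-1;M-1,\rho)\,\alpha_v(d\rho)$. Summing over the $M$ members,
$$P(J=a,\ \tilde V\in dv)=\frac Ma\,P(O\in dv)\int\mathrm{Bin}(a-1;M-1,\rho)\,\alpha_v(d\rho)=\int\mathrm{Bin}(a;M,\rho)\,\nu_b(d\rho,dv).$$
This is the stated formula. ∎

### A.6 Proof of Theorem 5

**Part (a).** Let $B$ be the event that defines $\theta$. Given any law in the design, draw $b$, then draw $(\rho,V)$ from $\nu_b$, and set $\varepsilon=2I(V\in B)-1$. This defines a capture law with the same $g$ and the same $\theta$. By Theorem 4, its data can be generated from the observed clusters by a rule that does not depend on the law. The minimax risk of the design is therefore at most that of the capture experiment.

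Conversely, take any capture law and let $b=(M,\rho,\varepsilon)$. Give all members a fixed covariate value and failure time $t$. Let their cause be $l$ if $\varepsilon=1$, and a fixed other cause if $\varepsilon=-1$. In Design I, censor each member at time zero with probability $1-\rho$, and leave it uncensored otherwise. In Designs II and III, use no censoring and trace each member with probability $\rho$.

Conditions C5 and C6 hold, and $\theta$ is unchanged. The entire observed cluster can be generated from $\{M,J,\varepsilon I(J\ge1)\}$ by choosing the $J$ complete members at random. This gives the reverse inequality.

**Part (b).** Both maps in part (a) preserve $\theta$ and preserve equality of observed distributions. It therefore suffices to treat the capture experiment.

With $t_m$ as in the proof of Lemma 2, expand
$$e_m(c)\,t_m(\rho)=\sum_{a=0}^mf_m(a)\,\mathrm{Bin}(a;m,\rho).$$
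Setting $\rho=0$ gives $f_m(0)=1$, so $\varepsilon\{1-f_M(J)\}$ is observable. Its mean given $M$ is
$$E(\varepsilon\mid M)-e_M(c)\,E\{\varepsilon\,t_M(\rho)\mid M\},$$
and the second term is at most $e_M(c)$ in absolute value. Two laws with the same observed distribution thus have values of $E(\varepsilon\mid M)$ within $2e_M(c)$ of each other. Since $\theta=\{1+E(\varepsilon)\}/2$, their values of $\theta$ differ by at most $E\{e_M(c)\}$.

For equality, draw $(\rho,\varepsilon)$ from $\Pi_{M,\pm1}$. Regard each capture occasion as showing $\varepsilon$ with probability $\rho$ and nothing otherwise. Lemma 2 then shows that the two observed distributions coincide, while $\theta=[1\pm E\{e_M(c)\}]/2$. ∎
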